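# Array imaging from one intensity pattern without a reference wave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the intensity scattered by finitely many point scatterers, recorded on a planar array at one frequency and for one illumination, determines the missing phase when nothing is assumed about the object. We work with the exact Green's function of the three dimensional Helmholtz equation, with scatterers on one side of the array, and with noiseless data on an open part of its plane. We prove that the field is determined up to a constant phase, among the fields of all compactly supported sources that do not meet the plane, if and only if the scatterers do not all lie on one line normal to the array. Thus any two laterally displaced scatterers are determined, while a single scatterer never is. It follows that the field of a generic square integrable source, in the sense of Baire, is also determined by one intensity pattern. The results concern uniqueness and give no rate of stability.

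## 1. Introduction

In intensity-only array imaging a probing wave is sent toward an object and the sensors record the modulus of the scattered field. With the phase, the field on the array could be propagated back toward the object. It is therefore basic to know whether one recorded pattern already fixes the phase. In the Fraunhofer and Fresnel approximations it does not, because of the twin image and, in some cases, the flipping of complex zeros [1, 2].

Uniqueness has been obtained in two main ways. The first is to record more data or to add a known wave. Gbur and Wolf [5] use two planes, Klibanov [7] an interval of frequencies, and A. Novikov, Moscoso and Papanicolaou [10] and Zhang *et al.* [15] superpositions of illuminations. Jaming and Pérez-Esteva [6] study solutions of the Helmholtz equation whose modulus is known in a region of space. One plane is enough in holography, where a known reference wave interferes with the scattered one. This was proved by Maretzke [9] in the Fresnel regime and by R. Novikov [11] for the Helmholtz equation. The second way is to restrict the unknown. Chai, Moscoso and Papanicolaou [3] use one illumination, one plane and no reference wave. They place point scatterers on a known mesh and look for the reflectivities by nuclear norm minimization.

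In this paper we keep the measurements of [3] and remove the restriction on the unknown. The data come from point scatterers, but the imaging system does not know this. We ask whether any other object, localized or distributed, can produce the same intensities with a different phase. To our knowledge this question has not been considered.

We give a complete answer when the intensity is known exactly on an open part of the plane. No such object exists unless all the scatterers lie on one line normal to the array (Theorem 4.4). If they do lie on such a line, then one always exists (Theorem 5.2). There is no condition on the number of scatterers, their separation, their nonzero complex amplitudes, the aperture or the wavelength. The result in [11] holds for every radiating field but needs the reference wave. Without that wave we obtain uniqueness for generic distributed sources (Corollary 4.6), and Theorem 5.2 shows that exceptions occur.

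As in [11], we use the fact that a radiating field is analytic at infinity along rays, apart from an exponential factor [14]. The additional observation is that the field is two-valued at complex infinity and that the sum of its two values is entire. The unknown field is then a root of a quadratic equation, whose discriminant can be continued to places where the field itself cannot. We control the zeros of this discriminant with a theorem of Thullen [13].

In §2 we state the problem. The continuation of the intensity is carried out in §3, and uniqueness is proved in §4. In §5 we construct the ambiguous fields. Some open questions are collected in §6.

## 2. Problem description

The array lies in the plane $\Pi=\{x_3=0\}$, which we identify with $\mathbb R^2$. The aperture $\mathcal A$ is a nonempty bounded open subset of $\Pi$, and $\kappa>0$ is the wavenumber. There are $M\ge1$ scatterers at distinct points $y_j=(y_j',h_j)$, with $y_j'\in\mathbb R^2$ and $h_j>0$. The scattered field at $x\in\Pi$ is

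$$u(x)=\sum_{j=1}^M c_j\frac{e^{i\kappa R_j}}{R_j},\qquad R_j=\big(|x-y_j'|^2+h_j^2\big)^{1/2},\qquad c_j\in\mathbb C\setminus\{0\}. \tag{1}$$

In the model of [3], $4\pi c_j$ is the reflectivity $\rho_j$ times the illuminating field at $y_j$. Multiple scattering between point scatterers changes the $c_j$ but not the form (1).

A *source* is a complex measure $\sigma$ on $\mathbb R^3$ whose support is compact and does not meet $\Pi$. Its field is

$$v(x)=\int\frac{e^{i\kappa R}}{R}\,d\sigma(y),\qquad R=\big(|x-y'|^2+h^2\big)^{1/2},\qquad y=(y',h). \tag{2}$$

Every radiating solution of the Helmholtz equation outside a compact set disjoint from $\Pi$ has this form on $\Pi$. To see this, multiply it by a cutoff and use Green's formula [4]. So (2) includes the fields scattered by bounded obstacles and inhomogeneities, with no Born approximation.

**Definition 2.1.** *A field $u$ is determined by its intensity if every field (2) with $|v|=|u|$ on $\mathcal A$ satisfies $v=e^{i\varphi}u$ on $\Pi$ for a real constant $\varphi$.*

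The intensities $|u|^2$ and $|v|^2$ are real analytic on $\Pi$, so the choice of $\mathcal A$ is immaterial. If $\sigma$ lies in $\{x_3>0\}$, equality on $\Pi$ gives equality in $\{x_3<0\}$. Indeed, the odd extension of $v-e^{i\varphi}u$ from that half space is an entire radiating solution, and hence vanishes [4]. The source itself is then known up to a nonradiating one, as it would be with full data.

## 3. Analytic continuation of intensity-only measurements

We begin with a classical fact.

**Lemma 3.1.** *Let $f_1,\dots,f_n$ be branches of algebraic functions with $f_j-f_l$ nonconstant for $j\ne l$. Then the $e^{f_j}$ are linearly independent over the algebraic functions.*

*Proof.* It suffices to consider one variable. Take a shortest relation, divide by its first term and differentiate. The new relation is shorter, so all its terms vanish, and some $e^{f_j-f_l}$ with $j\neq l$ is algebraic. But a nonconstant algebraic function has a pole, at which its exponential has an essential singularity. □

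This lemma settles the question if the competing object is known to consist of finitely many point scatterers in $\{x_3>0\}$. Distances to different points have different branch curves, so the exponentials $e^{i\kappa(R_j-R_l)}$ in $|u|^2$ can be separated. The term $\sum_j|c_j|^2/R_j^2$ gives the positions and the moduli, and the other terms give $c_j\bar c_l$. A general field (2) has no such expansion.

We now allow $x\in\mathbb C^2$ and use the independent coordinates $z=x_1+ix_2$, $w=x_1-ix_2$. If $\zeta\in\mathbb C$ represents the point $y'$, then

$$R^2=(z-\zeta)(w-\bar\zeta)+h^2 .$$

Let $r_0$ be ten times the radius of a ball about the origin that contains the scatterers and the support of $\sigma$. Put

$$\Omega=\{|z|>r_0,\ |w|>r_0\},\qquad \widehat\Omega=\{(z,w,r):(z,w)\in\Omega,\ r^2=zw\}.$$

The double cover $\widehat\Omega$ is connected, and it contains the real points with $r=|x|>r_0$. On it $R=r\,(R^2/zw)^{1/2}$, with the principal root, is holomorphic and has no zeros. Hence

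$$v_\pm=\pm\int\frac{e^{\pm i\kappa R}}{R}\,d\sigma,\qquad v_\pm^*=\pm\int\frac{e^{\mp i\kappa R}}{R}\,d\bar\sigma \tag{3}$$

are holomorphic on $\widehat\Omega$. Here $v_+$ continues $v$, the map $r\mapsto-r$ exchanges the subscripts, and a star denotes the continuation of the complex conjugate from the real points. The sum

$$E=v_++v_-=2i\int\frac{\sin\kappa R}{R}\,d\sigma \tag{4}$$

is entire on $\mathbb C^2$, because the integrand is an entire function of $R^2$. We define $u_\pm$, $u_\pm^*$ and $E_u$ in the same way.

Suppose that $|v|=|u|$ on $\mathcal A$. By the identity theorem and the exchange $r\mapsto -r$,

$$v_\pm v_\pm^*=u_\pm u_\pm^*=:I_\pm\quad\text{on }\widehat\Omega. \tag{5}$$

Set $P=EE^*$, which is entire, and $T=v_+v_-^*$. Then

$$P=I_++I_-+T+T^*,\qquad TT^*=I_+I_-, \tag{6}$$

and therefore

$$\Delta:=(P-I_+-I_-)^2-4I_+I_-=(T-T^*)^2. \tag{7}$$

The last expression is defined only on $\widehat\Omega$. The definition of $\Delta$, however, involves only $P$ and the explicit functions $I_\pm$. So $\Delta$ can be continued wherever the $R_j$ can.

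From now on we place the origin at $y_1'$. Let $\Lambda=\{j:y_j'=0\}$ and write $u=a+b$, where $a$ is the part of (1) with $j\in\Lambda$. Changing the sign of $R_j$ for $j\in\Lambda$ turns $u_+$ and $u_-$ into

$$U=a_-+b_+,\qquad V=a_++b_-,$$

and it turns $\Delta$ into

$$\Delta_\Lambda=(P-UU^*-VV^*)^2-4UU^*VV^*. \tag{8}$$

Both $\Delta$ and $\Delta_\Lambda$ are even in $r$, so they are holomorphic on $\Omega$. We show that $\Delta_\Lambda$ is still almost a square. The tool is the following theorem of Thullen [13] and of Remmert and Stein [12].

**Theorem 3.2.** *Let $G$ be a complex surface, let $L\subset G$ be closed, and let $\mathcal D$ be an analytic subset of $G\setminus L$ of pure dimension one. Suppose that $L$ is a point, or that $L$ is a connected smooth complex curve and $\overline{\mathcal D}$ is analytic near one point of $L$. Then $\overline{\mathcal D}$ is analytic in $G$.*

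**Lemma 3.3.** *Suppose that $|v|=|u|$ on $\mathcal A$. For all but finitely many unit vectors $\theta\in\mathbb R^2$, the function $\tau\mapsto\Delta_\Lambda(\tau\theta)$ has no zeros of odd order when $\tau\in\mathbb C$ is large.*

*Proof.* For any branch of $\Delta$, let $\mathcal D$ be the set of points near which it is not the square of a holomorphic function. This is the union of the components of odd multiplicity of its zero set. By (7), $\mathcal D$ is empty for the initial branch on $\Omega$.

Let $\zeta_j$ represent $y_j'$. Choose a loop in the $w$ plane, based in $\{|w|>r_0\}$, that avoids all the $\bar\zeta_j$, winds once around $0$, and has winding number zero around $\bar\zeta_j$ for $j\notin\Lambda$. Cover it by a finite chain of discs $B$ whose closures avoid the $\bar\zeta_j$. We have

$$R_j=\sqrt z\,\lambda_j,\qquad \lambda_j^2=(1-\zeta_j/z)(w-\bar\zeta_j)+h_j^2/z .$$

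For $Z_0$ large, each $\lambda_j$ continues without zeros along the domains $\{|z|>Z_0\}\times B$. It is single valued in $z$, and it returns with the opposite sign exactly when $j\in\Lambda$. Since $\Delta$ does not depend on the sign of $\sqrt z$, it continues along these domains and returns as $\Delta_\Lambda$.

Apply Theorem 3.2 with $L=\{z=\infty\}\times B$ to the discs in turn. At the end, the set $\mathcal D$ of $\Delta_\Lambda$ extends analytically across one point of $\{z=\infty,\ |w|>r_0\}$, and hence across this whole curve. Exchanging $z$ and $w$, it also extends across $\{w=\infty,\ |z|>r_0\}$. By the case of a point, it extends across $z=w=\infty$.

Thus in the coordinates $(1/z,1/w)$ the set $\mathcal D$ has finitely many branches at the origin. In these coordinates the points $\tau\theta$ form a line through the origin. Unless this line is one of the branches, it misses $\mathcal D$ for large $|\tau|$. □

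## 4. Main result

In this section we assume that $\Lambda\ne\{1,\dots,M\}$, that is, that the scatterers are not all on one normal line. We write $c=c_1$. On the complex line $x=\tau\theta$ we have $R_1^2=\tau^2+h_1^2$, so $u$ is singular at $\tau=ih_1$. The first lemma says that the other scatterers are felt at this point.

**Lemma 4.1.** *Let $\gamma\in\mathbb C$. For all but countably many unit vectors $\theta\in\mathbb R^2$, the following hold at $x=ih_1\theta$ for every choice of the signs of the $R_j$. We have $R_j\neq0$ for $j\ne1$, and*

$$c\,b_+^*-\bar c\,b_+\ne0,\qquad \gamma+\sum_{j\notin\Lambda}c_j\frac{\sin\kappa R_j}{R_j}\ne0. \tag{9}$$

*Proof.* Let $s$ be the complex number that represents $\theta$. At the given point

$$R_j^2=|\zeta_j|^2+h_j^2-h_1^2-ih_1(\bar\zeta_js+\zeta_j/s).$$

For $j\in\Lambda\setminus\{1\}$ this is a nonzero constant. For $j\notin\Lambda$ it has finitely many zeros, and the expansion of $R_j$ at $s=\infty$ contains only the powers $s^{1/2-n}$. So for $j,l\notin\Lambda$ the function $R_j\pm R_l$ is constant only if it is zero, which forces $y_j=y_l$. The exponents $0$ and $\pm i\kappa R_j$, $j\notin\Lambda$, therefore have nonconstant differences. By Lemma 3.1 no branch of either expression in (9) vanishes identically. □

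**Lemma 4.2.** *If $|v|=|u|$ on $\mathcal A$, then $v_+v_-^*=u_+u_-^*$ on $\widehat\Omega$.*

*Proof.* Write $s_j=\sin(\kappa R_j)/R_j$. For $j\in\Lambda$ its value at $x=ih_1\theta$ does not depend on $\theta$. Using these values, set

$$\gamma=\frac1{2\bar c}\sum_{j\in\Lambda\setminus\{1\}}(\bar cc_j-c\bar c_j)s_j .$$

Fix $\theta$ outside the exceptional sets of Lemmas 3.3 and 4.1, and restrict all functions to $x=\tau\theta$, $r=\tau$. It is enough to prove the identity for large positive $\tau$. Continuity in $\theta$ and the identity theorem then give it on $\widehat\Omega$.

**Step 1. A polynomial that is a square.** Let $\mathcal K$ be the field of germs of meromorphic functions at $\tau=\infty$. Since $R-\tau$ is bounded and holomorphic for $|\tau|>r_0$, the functions $v_+$ and $v_-^*$ lie in $e^{i\kappa\tau}\mathcal K$, while $v_-$ and $v_+^*$ lie in $e^{-i\kappa\tau}\mathcal K$. The same holds for $a$ and $b$. We record these exponents with an indeterminate $X$:

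$$\begin{aligned}U(X)&=b_+X+a_-X^{-1}, & U^*(X)&=a_-^*X+b_+^*X^{-1},\\ V(X)&=a_+X+b_-X^{-1}, & V^*(X)&=b_-^*X+a_+^*X^{-1},\end{aligned}$$

$$P(X)=TX^2+I_++I_-+T^*X^{-2}.$$

Form the Laurent polynomials

$$H(X)=P(X)-U(X)U^*(X)-V(X)V^*(X),\qquad D(X)=H(X)^2-4U(X)U^*(X)V(X)V^*(X).$$

Then $D(1)=\Delta_\Lambda$, and $D(X)=p(e^{2i\kappa\tau}X^2)$ for a Laurent polynomial $p$ with coefficients in $\mathcal K$.

Suppose that $p\ne0$ has a nonzero root $g$ of odd multiplicity. It is a convergent Puiseux series, $g=g_0\tau^\alpha(1+o(1))$. For every large integer $n$ the equation

$$2i\kappa\tau-\log g(\tau)=2\pi in$$

has a simple solution $\tau_n=\pi n/\kappa+O(\log n)$, by the contraction principle. The leading coefficient of $p$ and the differences of its distinct roots do not vanish for large $\tau$. So the $\tau_n$ are zeros of odd order of $\Delta_\Lambda$, contrary to Lemma 3.3.

Hence $D(X)$ is the square of a Laurent polynomial in $X$ over the algebraic closure of its field of coefficients. Over this field there are Laurent polynomials $T_{1,2}=(H\pm\sqrt D)/2$, with exponents between $-2$ and $2$, such that

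$$T_1+T_2=H,\qquad T_1T_2=UU^*VV^*. \tag{10}$$

Here and below $U,U^*,V,V^*$ denote the polynomials.

**Step 2. Expansion at the singularity.** Let $\mathcal M$ be the field generated over $\mathbb C$ by $\tau$, the $R_j$, the $e^{i\kappa R_j}$ and the entire function $P(\tau\theta)$. Continue its elements from large positive $\tau$ to $\tau=ih_1$, along a path that avoids the other zeros of the $R_j^2$. This embeds $\mathcal M$ in the Laurent series in the local parameter $\varrho=R_1$.

By (6), $T$ and $T^*$ are algebraic over $\mathcal M$. We extend the embedding to the algebraic closure of $\mathcal M$, so that all the coefficients in Step 1 become Puiseux series in $\varrho$. Limits and orders below refer to $\varrho\to0$.

The functions $b_\pm$, $b_\pm^*$ and $P(\tau\theta)$ are bounded, and

$$a_\pm=\pm c/\varrho+O(1),\qquad a_\pm^*=\pm\bar c/\varrho+O(1).$$

Thus $\varrho^2I_\pm\to|c|^2$, and (6) shows that $\varrho^2T$ and $\varrho^2T^*$ both tend to $-|c|^2$. The coefficients of $X^{\pm2}$ in $H$ differ from $T$ and $T^*$ by $O(1/\varrho)$. Its constant coefficient is

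$$a_+b_+^*+a_+^*b_++a_-b_-^*+a_-^*b_-=O(1/\varrho).$$

Therefore, coefficient by coefficient,

$$\varrho^2H\to-|c|^2(X^2+X^{-2}),\qquad \varrho^4UU^*VV^*\to|c|^4. \tag{11}$$

**Step 3. Identification of the factors.** Define the order of a Laurent polynomial as the least order of its coefficients. Orders add under multiplication. By (10) and (11), $\varrho^2T_1$ and $\varrho^2T_2$ have bounded sum and product, so they are bounded. After relabeling,

$$\varrho^2T_1\to-|c|^2X^2,\qquad \varrho^2T_2\to-|c|^2X^{-2}.$$

Since the exponents lie between $-2$ and $2$, the nonzero roots of $T_1$ tend to $0$ and those of $T_2$ tend to $\infty$. Likewise the nonzero roots of $U^*V$ tend to $0$ and those of $UV^*$ tend to $\infty$. By unique factorization, $T_1=tX^nU^*V$ for a scalar $t$ and an integer $n$. As $\varrho^2U^*V\to-|c|^2X^2$, we get $n=0$ and $t\to1$. Then $T_2=UV^*/t$, and

$$P(X)=(U+tV)(U^*+V^*/t). \tag{12}$$

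**Step 4. The scalar equals one.** Put

$$J_+=(b_++ta_+)(b_+^*+a_+^*/t),\qquad J_-=(a_-+tb_-)(a_-^*+b_-^*/t).$$

The constant coefficient in (12) gives $J_++J_-=I_++I_-$. The product of the two extreme coefficients gives $J_+J_-=TT^*=I_+I_-$. So $J_+=I_+$ or $J_+=I_-$. Also

$$J_+-I_+=(t-1)(a_+b_+^*-a_+^*b_+/t),\qquad J_--I_-=(t-1)(a_-^*b_--a_-b_-^*/t). \tag{13}$$

Suppose that $t\ne1$. If $J_+=I_+$, divide the first identity by $t-1$, multiply by $\varrho$ and let $\varrho\to0$. This gives $cb_+^*=\bar cb_+$ at $x=ih_1\theta$, contrary to (9).

So $J_+=I_-$. The two expressions in (13) add up to zero. The same limit, applied to their sum, gives $c(b_+^*+b_-^*)=\bar c(b_++b_-)$, that is,

$$\sum_{j\notin\Lambda}(\bar cc_j+c\bar c_j)s_j=0\quad\text{at }x=ih_1\theta. \tag{14}$$

Moreover $I_--I_+=J_+-I_+=o(1/\varrho)$, because $t\to1$. On the other hand, separating the term $j=1$ in (1) gives

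$$\varrho\,(I_+-I_-)\to2i\sum_{j\ne1}(\bar cc_j-c\bar c_j)s_j ,$$

so this sum vanishes too. Adding it to (14) yields $\gamma+\sum_{j\notin\Lambda}c_js_j=0$, again contrary to (9).

Hence $t=1$. The coefficient of $X^2$ in (12) now gives $T=u_+u_-^*$. □

The last lemma rules out the flipping of algebraic zeros.

**Lemma 4.3.** *If $E_u$ vanishes on an irreducible algebraic curve $\mathcal C\subset\mathbb C^2$, then $\mathcal C$ is a line with a real equation in $x_1,x_2$.*

*Proof.* Some $R_j$ is nonconstant on $\mathcal C$. Otherwise, for $l\notin\Lambda$, the nonconstant real affine function $R_l^2-R_1^2$ would be constant on $\mathcal C$. Then $\mathcal C$ would be a line with a real direction, and $R_1$ is not constant on such a line.

For each $l$ with $R_l$ nonconstant on $\mathcal C$, write the corresponding term of $E_u$ as the sum of $c_le^{i\kappa\epsilon R_l}/(\epsilon R_l)$ over $\epsilon=\pm1$. Collect the pairs $(l,\epsilon)$ for which $d=\epsilon R_l-R_j$ is constant on $\mathcal C$. By Lemma 3.1,

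$$\sum\frac{c_le^{i\kappa d}}{R_j+d}=0 .$$

The functions $1/(R_j+d)$ with different $d$ are linearly independent, so the terms with $d=0$ cancel. Since $c_j\ne0$, there is an $l\ne j$ with $R_l^2=R_j^2$ on $\mathcal C$. The difference $R_l^2-R_j^2$ is a real affine function, and it is not identically zero. □

We can now prove the main result.

**Theorem 4.4.** *Suppose that the scatterers in (1) do not all lie on one line normal to $\Pi$. Let $v$ be the field of any compactly supported source that does not meet $\Pi$. If $|v|=|u|$ on a nonempty open subset of $\Pi$, then $v=e^{i\varphi}u$ on $\Pi$ for a real constant $\varphi$.*

*Proof.* By Lemma 3.1 none of $u_\pm$, $E_u$ vanishes identically. Lemma 4.2 and (5) give $v_+/v_-=u_+/u_-$. Hence

$$m:=\frac{v_+}{u_+}=\frac{v_-}{u_-}=\frac{E}{E_u}$$

is meromorphic on $\mathbb C^2$, and $mm^*=1$.

Near a real point of the line at infinity of the projective plane, $e^{-i\kappa r}v_+$ and $e^{-i\kappa r}u_+$ extend holomorphically. So the polar set of $m$ extends analytically across that point. By Theorem 3.2 and Chow's theorem it is algebraic.

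Each component of the polar set lies in $\{E_u=0\}$. By Lemma 4.3 it is a real line, along which $m$ and $m^*$ have the same order. Since $mm^*=1$, this order is zero. Thus $m$ has no poles, and neither has $1/m=m^*$.

On almost every real line through the origin, $m(\tau\theta)$ is therefore entire, free of zeros and meromorphic at $\tau=\infty$. So it equals $m(0)$, and $|m(0)|=1$. □

For an array with finitely many receivers the theorem has the following consequence.

**Corollary 4.5.** *Let $u$ be as in Theorem 4.4 and let the receivers $x^{(1)},x^{(2)},\dots$ be dense in $\mathcal A$. Let $K$ be a compact set disjoint from $\Pi$, and let $B,\varepsilon>0$. There are $N$ and $\eta>0$ with the following property. If a source in $K$ has total variation at most $B$, and its intensity is within $\eta$ of $|u|^2$ at the first $N$ receivers, then*

$$\min_\varphi\ \sup_{\mathcal A}|v-e^{i\varphi}u|<\varepsilon .$$

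*Proof.* Otherwise take counterexamples with $N\to\infty$ and $\eta\to0$. A subsequence of the sources converges weakly as measures, and the fields then converge uniformly on $\mathcal A$. The limit contradicts Theorem 4.4. □

The numbers $N$ and $\eta$ are not explicit, but they involve no mesh. So the conclusion holds for every vector of amplitudes with $\ell_1$ norm at most $B$ that fits the data, on any mesh in the image window $K$.

**Corollary 4.6.** *Let $W$ be a nonempty bounded open set with closure in $\{x_3>0\}$. The complex sources in $L^2(W)$ whose field is determined by its intensity contain a dense $G_\delta$ subset of $L^2(W)$.*

*Proof.* Let $\mathcal B_n$ be the set of $\sigma\in L^2(W)$, with field $v$, for which there is a source in $\{|y|\le n,\ |h|\ge1/n\}$ of total variation at most $n$ whose field $v'$ satisfies

$$|v'|=|v|\ \text{ on }\mathcal A,\qquad \min_\varphi\ \sup_{\mathcal A}|v'-e^{i\varphi}v|\ge1/n .$$

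By weak compactness $\mathcal B_n$ is closed. Every source whose field is not determined lies in some $\mathcal B_n$.

By the mean value property, the indicator function of a small ball radiates a nonzero multiple of the field of its center. Linear combinations of such indicators, with distinct centers not all on one normal line and with nonzero coefficients, are dense in $L^2(W)$. By Theorem 4.4 they lie outside $\mathcal B_n$. So each $\mathcal B_n$ is nowhere dense, and Baire's theorem applies. □

## 5. Scatterers on a line normal to the array

Suppose now that $y_j'=0$ for all $j$. Then $u$ is a function of $q=r^2=|x|^2$, and $u_-(r)=u_+(-r)$ for large complex $r$. We first show that for radial functions the properties used in §3 characterize the fields of sources.

**Lemma 5.1.** *Let $f$ be a real analytic function of $q\in[0,\infty)$, with complex values. Suppose that for large $|r|$ it extends holomorphically in $r$, with $e^{-i\kappa r}f(r)=O(1/r)$, and that $f(r)+f(-r)$ extends to an entire function. Then $f$ is the field on $\Pi$ of a smooth, compactly supported source in $\{x_3>0\}$.*

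*Proof.* Let $\sum_{m\ge0}\alpha_mr^{-2m-1}$ be the principal part of the Laurent series of $f$. It has no even terms, by assumption. Put $g(q)=e^{i\kappa r}/r$ and

$$\beta_m=\frac{\Gamma(\frac12-m)}{\sqrt\pi}\,\alpha_m,\qquad \mu_n=\sum_{j\ge0}\frac{(\kappa^2/4)^j}{j!}\,\beta_{n+j},\qquad f_1=\sum_{n\ge0}\mu_n\,g^{(n)}(q).$$

The $\alpha_m$ grow at most geometrically, and $|\Gamma(\frac12-m)|=\pi/\Gamma(m+\frac12)$. So $n!\,\mu_n$ grows at most geometrically, and $\phi(p)=\sum n!\,\mu_np^{-n-1}$ converges for large $p$. For a large $\eta_0$ and $|r|>4\eta_0$ we have

$$f_1=\frac1{2\pi i}\oint_{|\eta|=\eta_0}g(q+\eta^2)\,\phi(\eta^2)\,\eta\,d\eta. \tag{15}$$

Hence $e^{-i\kappa r}f_1=O(1/r)$, and the even part of $f_1$ is entire. The odd part of $g$ is

$$\frac{\cos\kappa r}{r}=\sqrt\pi\sum_{j\ge0}\frac{(-\kappa^2/4)^j}{j!}\,\frac{q^{j-1/2}}{\Gamma(j+\frac12)} .$$

The coefficient of $q^{-m-1/2}$ in $f_1$ is therefore

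$$\frac{\sqrt\pi}{\Gamma(\frac12-m)}\sum_{j\ge0}\frac{(-\kappa^2/4)^j}{j!}\,\mu_{m+j}=\alpha_m .$$

Thus $e^{-i\kappa r}(f-f_1)$ is entire and tends to zero. By Liouville's theorem $f=f_1$ for large $r$.

Replace $q+\eta^2$ in (15) by $q+(x_3-\eta)^2$. This gives a radiating solution $F$ outside a ball in $\mathbb R^3$, equal to $f$ on $\Pi$ there. Let $\chi$ be a smooth cutoff that vanishes near this ball and equals one far away.

In $\{x_3<0\}$ we correct $\chi F$ so that it solves the Helmholtz equation with boundary value $f$. The correction solves a Dirichlet problem with compactly supported right hand side and boundary data. The method of images expresses it as a volume potential plus a double layer potential, and both are radiating solutions outside a ball in $\mathbb R^3$. We obtain a solution $v$ in the lower half space and outside a ball, with $v=f$ on $\Pi$.

Since $f$ is real analytic, $v$ continues across the remaining compact part of $\Pi$. To see this locally, subtract a Cauchy–Kovalevskaya solution with boundary value $f$ and reflect oddly. So $v$ is a radiating solution outside a compact subset of $\{x_3>0\}$. A final cutoff produces the source. □

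The proof of the next theorem has two cases. The first is classical zero flipping [1]. In the second we lower finitely many oscillations of an entire function while the others keep touching their envelope. A similar deformation occurs in the spectral theory of Hill's equation [8].

**Theorem 5.2.** *Suppose that the $M\ge1$ scatterers in (1) lie on one line normal to $\Pi$. Then there is a smooth, compactly supported complex source in $\{x_3>0\}$ whose field satisfies $|v|=|u|$ on all of $\Pi$ and is not a constant multiple of $u$.*

*Proof.* The function $E_u$ is entire in $q$, of order at most $1/2$, and not identically zero. If it has a nonreal zero $q_0$, apply Lemma 5.1 to $f=u\,(q-\bar q_0)/(q-q_0)$.

Otherwise, by Hadamard's theorem, $E_u$ is a constant times a real entire function. Lemma 3.1 then shows that the $c_j$ are real after multiplication by a common phase. So

$$u_\pm=\pm C+iS,\qquad C=\sum_jc_j\frac{\cos\kappa R_j}{R_j},\qquad S=\sum_jc_j\frac{\sin\kappa R_j}{R_j}.$$

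Here $S$ is a real entire function of $q$, and $C$ is odd in $r$ for large $|r|$.

Since $e^{-i\kappa r}u$ is meromorphic at infinity, $u$ has finitely many zeros in $q\ge0$. We divide $u$, $C$ and $S$ by the real polynomial with these zeros, counted with multiplicity, and restore this factor at the end. The function $S$ remains entire, and now $I=C^2+S^2>0$ on $[0,\infty)$.

**Step 1. A winding number.** For large $|r|$ we have $-u_+/u_-=e^{2i\vartheta}$, where $\vartheta=\kappa r+\vartheta_0+O(1/r)$ and $\vartheta_0\in\{0,\pi/2\}$. Thus $C/S=\cot\vartheta$. Take $r_1$ large with $\kappa r_1+\vartheta_0\in\pi/4+\pi\mathbb Z$, and let $q_1=r_1^2$.

As $r$ describes the upper half of the circle $|r|=r_1$, the function $\cot(\kappa r+\vartheta_0)$ goes from $1$ to $-1$ through the lower half plane. It stays away from $0$ and $\infty$, uniformly in $r_1$. So $r^{-1}\cot\vartheta$ has winding number $-1$ on $|q|=q_1$. If $S$ has $n$ zeros in $|q|<q_1$, then the function $A(q)=C/r$ has winding number $n-1$ on this circle.

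Moreover $S$ has a real zero $q_*=r_*^2$ with $r_*=r_1-\pi/(4\kappa)+o(1)$, and $C\ne0$ on $[q_*,q_1]$. In particular $n\ge1$.

Splitting the Laurent series of $\log(q^{1-n}A)$ gives the Wiener–Hopf factorization

$$A=A_{\rm in}\,q^{n-1}A_{\rm out}.$$

The factors are holomorphic and free of zeros in $|q|\le q_1$ and in $q_1\le|q|\le\infty$, respectively. With $A_{\rm out}(\infty)=1$ they are real on the real axis.

**Step 2. The deformation.** Consider absolutely convergent Laurent series on $|q|=q_1$ with real coefficients, and let $\pi_-$ be the projection onto the negative powers. For such a series $k$ without positive powers, set $\psi=k/r$ and

$$\Phi(k)=\pi_-(S\cos\psi+C\sin\psi).$$

The bracket is even in $r$, so $\Phi$ is an analytic map between Banach spaces. We have $\Phi(0)=0$ and $\Phi'(0)k=\pi_-(Ak)$. The derivative has the bounded right inverse

$$\xi\mapsto q^{1-n}A_{\rm out}^{-1}\,\pi_-(\xi/A_{\rm in}).$$

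Let $Q$ be a real polynomial of degree $n-1$ whose zeros are those of $S$ in $|q|<q_1$, with $q_*$ omitted once. Then $k_0=q^{1-n}Q/A_{\rm out}$ is in the kernel of $\Phi'(0)$, and

$$Ak_0=A_{\rm in}Q=\frac{S\,G}{q-q_*},$$

where $G$ is real and has no zeros on $[0,q_1]$. We choose the sign of $Q$ so that $G>0$.

The implicit function theorem gives solutions $k_\varepsilon=\varepsilon k_0+O(\varepsilon^2)$ of $\Phi(k)=0$. With $\psi_\varepsilon=k_\varepsilon/r$, the function

$$S_\varepsilon=S\cos\psi_\varepsilon+C\sin\psi_\varepsilon$$

then extends from $|q|\geq q_1$ to a real entire function. By the maximum principle, $S_\varepsilon=S+\varepsilon A_{\rm in}Q+O(\varepsilon^2)$ uniformly in $|q|\le q_1$.

**Step 3. The new field.** On $[0,q_1]$ we have

$$I-S_\varepsilon^2=C^2+2\varepsilon\,\frac{S^2G}{q_*-q}+O(\varepsilon^2).$$

At every zero of $C$ in this interval, $q<q_*$ and $S\ne0$. So for small $\varepsilon>0$ the right side is positive on the whole interval. Define

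$$f=ue^{i\psi_\varepsilon}\quad(q\ge q_1),\qquad f=\pm(I-S_\varepsilon^2)^{1/2}+iS_\varepsilon\quad(0\le q\le q_1),$$

with the sign of $C(q_1)$. The second formula also holds slightly beyond $q_1$, so $f$ is real analytic on $[0,\infty)$.

By construction $|f|=|u|$, and $f(r)+f(-r)=2iS_\varepsilon$ is entire. The function $\psi_\varepsilon$ is nonzero and tends to zero at infinity, so $f/u$ is not constant. We restore the polynomial factor and apply Lemma 5.1. □

By the remark after Lemma 3.1, these fields cannot be produced by finitely many point scatterers in $\{x_3>0\}$. We do not claim that they can be produced by a nonnegative reflectivity.

## 6. Conclusion

For point scatterers on one side of a planar array, exact intensities on an open aperture determine the field, among all compactly supported sources off the plane, precisely when the scatterers are not on one normal line. Outside that case, the assumption that the object is made of points is not needed for uniqueness. In that case, which includes a single scatterer, some prior information is indispensable.

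The proof uses analytic continuation and the exact spherical wave. It provides no algorithm, and we expect poor conditioning when the Fresnel approximation is accurate, since the twin image is then nearly a solution. It remains open to estimate $N$ and $\eta$ in Corollary 4.5, and to describe all the distributed sources that are exceptional in Corollary 4.6.
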